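\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{abstract}
We consider non-degenerate distributions on $(0,\infty)$ which are tame, in the sense of Hardy fields, at zero and at infinity.
We prove that, in this class, the sum of $n \ge 2$ independent and identically distributed random variables is distributed as a multiple of their maximum only in the case found by Arnold and Villasenor, namely, for two half-normal variables.
The same holds for weighted sums with weights in $(0,1)$ if, in addition, the distribution function is not flat at zero.
The obstruction is a forced oscillation, which occurs at zero or at infinity according to the size of the weights.
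\end{abstract}

\title[Rigidity of the half-normal identity]{Rigidity of the half-normal identity for the sum and the maximum among tame distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Arnold and Villasenor \cite{AV} proved that independent random variables with a common half-normal distribution satisfy
\begin{equation}\label{eq:AV}
X_1 + X_2 = \sqrt{2} \max\{X_1, X_2\} \quad \textup{ in distribution}.
\end{equation}
They obtained a converse under regularity conditions, and conjectured an analogous identity, with the constant $(n!)^{1/n}$, for half-normal samples of size $n \ge 3$.
Okamura \cite{Ok} refuted the conjecture.
He considered positive densities with $f(x) \sim c_1 x^{\alpha-1}$ at zero and $-\log f(x) \sim c_2 x^{\beta}$ at infinity, and showed that the sum is not distributed as a multiple of the maximum if
\begin{equation}\label{eq:Ok}
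\beta < \frac{\log n}{\log (n/C_{\alpha,n})}, \quad \textup{ where } C_{\alpha,n} \coloneqq \frac{\Gamma(n\alpha+1)^{1/(n\alpha)}}{\Gamma(\alpha+1)^{1/\alpha}}.
\end{equation}
The identity \eqref{eq:AV} lies on the boundary of this condition.
Every pair $(\alpha,n)$ has such a boundary value of $\beta$, at which a comparison of leading terms gives no contradiction at either end.
One may therefore ask whether \eqref{eq:AV} belongs to a family of explicit identities.

Our aim is to show that it does not, for any sample size and any constant.
We also treat weighted sums.

Throughout, $n \ge 2$, and $X_1, X_2, \dots$ are independent, non-degenerate random variables with values in $(0,\infty)$ and a common distribution function $F$.
Let $S_n \coloneqq X_1 + \cdots + X_n$, $M_n \coloneqq \max\{X_1,\dots,X_n\}$ and $I(x) \coloneqq -\log P(X_1 > x)$.

A \emph{Hardy field} is a field of germs at $+\infty$ of real functions which is closed under differentiation.
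We say that $F$ is \emph{tame at $\infty$} if its germ lies in some Hardy field, and \emph{tame at $0$} if the germ of $F(1/x)$ does.
Both conditions hold if, near each end, the density is built from $x$ and real constants by arithmetic operations, $\exp$, $\log$ and integration \cite{Ro}, or is definable in an o-minimal expansion of the real field \cite{DM}.
A function is \emph{flat} if it is $O(x^p)$ as $x \to +0$ for every $p$.

\begin{Thm}\label{thm:main}
Assume the following two conditions.\\
(a) $F$ is tame at $0$, or it has near $0$ a density $x^{\alpha-1} g(x)$, where $\alpha > 0$, $g \in C^{\infty}([0,\delta))$ and $g(0) > 0$.\\
(b) $F$ is tame at $\infty$, or $I$ is regularly varying at $\infty$.\\
Then $S_n = C M_n$ in distribution if and only if $n = 2$, $C = \sqrt{2}$ and $X_1$ is half-normal.
\end{Thm}

In particular, the restriction \eqref{eq:Ok} can be removed for densities which are smooth at zero in the sense of (a).
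More generally, we consider the identity
\begin{equation}\label{eq:E}
a_1 X_1 + \cdots + a_n X_n = M_n \quad \textup{ in distribution}, \qquad a_1, \dots, a_n \in (0,1).
\end{equation}

\begin{Thm}\label{thm:weights}
Assume that $F$ is tame at $0$ and at $\infty$ and is not flat.
Then \eqref{eq:E} holds if and only if $n=2$, $a_1 = a_2 = 1/\sqrt{2}$ and $X_1$ is half-normal.
\end{Thm}

A solution of \eqref{eq:E} is never flat if $a_1 \cdots a_n > n^{-n}$; see Lemma \ref{lem:basic} (iv).
The restriction $a_i < 1$ is needed, since exponential variables satisfy $\sum_{i=1}^n X_i/i = M_n$ in distribution \cite{Re}.

The next two results describe the obstruction.
The first needs no regularity of $F$.

\begin{Thm}\label{thm:tail}
Assume that $S_n = CM_n$ in distribution.
Then $1 < C < n$ and, with $\beta \coloneqq \log n/\log(n/C)$,
\[ I(x) = x^{\beta} \left(\Theta(\log x) + o(1)\right), \quad x \to \infty, \]
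where $\Theta$ is positive, continuous and periodic with period $\log(n/C)$.
If
\begin{equation}\label{eq:range}
\beta < 1 + \frac{\log 2}{\log n - \log(n-1)},
\end{equation}
then $\Theta$ is not constant, and $I$ is not regularly varying.
\end{Thm}

For $n=2$, \eqref{eq:range} reads $\beta < 2$, and \eqref{eq:AV} shows that it cannot be relaxed to $\beta \le 2$.
For fixed $\alpha$, the bound in \eqref{eq:Ok} is of order $\log n$, while that in \eqref{eq:range} is of order $n$.
For $n \ge 3$, \eqref{eq:range} holds for every $C \le \sqrt{n}$ and for $C = (n!)^{1/n}$ (Remark \ref{rem:AV}).
Thus the identity conjectured in \cite{AV} fails for \emph{every} distribution for which $I$ is regularly varying.

At zero we use the following condition, which is implied by (a).
\begin{itemize}
\item[(Z)] For every $j$, $F$ is of class $C^j$ on some interval $(0,\delta_j)$ and $F^{(j)}(x) = O(x^{-j})$ as $x \to +0$. Moreover, $xF'(x)/F(x)$ has a limit in $[0,\infty]$ as $x \to +0$.
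\end{itemize}

\begin{Thm}\label{thm:zero}
Assume that \eqref{eq:E} holds with $a_1^2 + \cdots + a_n^2 < 1$, and that $F$ is not flat and satisfies (Z).
Then
\begin{equation}\label{eq:osc}
F(x) = Q(x) + x^{\sigma} (\log x)^j \left(T(\log x) + o(1)\right), \quad x \to +0,
\end{equation}
where $Q$ is a finite linear combination of real powers of $x$, $\sigma > 0$, $j \ge 0$ is an integer, and $T$ is a non-zero finite sum of terms $A\cos(\tau t + \theta)$ with $\tau > 0$.
\end{Thm}

We follow \cite{Ok} in examining first $x \to +0$ and then $x \to \infty$, but we have to go beyond all polynomial orders.
Let $\gamma$ be defined by $\sum_i a_i^{\gamma} = 1$.
If $F$ does not oscillate at zero, then it continues analytically with order at most $\gamma$.
For $\gamma < 2$, such a function cannot approach $1$ as fast as \eqref{eq:E} requires.
If $F$ does not oscillate at infinity, then its moment generating function is extremely close to a multiple of $\exp(As^{\gamma})$.
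For $\gamma \ge 2$ this is impossible, with one exception.
Both contradictions come from a theorem of Carlson, and the exception is \eqref{eq:AV}.

Several ingredients have precedents.
The role of the non-real zeros of a characteristic equation goes back to Linnik's work on identically distributed linear forms \cite{KLR}.
Lemma \ref{lem:flat} is a nonlinear analogue of the absence of small solutions of delay equations \cite{He}.
Proposition \ref{prop:rigid} is in the spirit of the proofs of Marcinkiewicz's theorem by ridge functions \cite{LO}.
The function $\Theta$ resembles the Harris function of a branching process \cite{Ha}, whose non-constancy is studied in \cite{CG, DG}.
Those papers use the iteration of a polynomial, which is not available here, since the transform of $M_n$ is not a pointwise function of that of $X_1$.

\section{Proof}

We write $X \coloneqq X_1$, $a \coloneqq \min_i a_i$, $b \coloneqq \max_i a_i$ and $\varphi(s) \coloneqq E[\exp(sX)]$.
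The letter $K$ denotes positive constants which may change from line to line.
When $\sum_i a_i > 1$, we define $\gamma, \beta > 1$ by
\[ a_1^{\gamma} + \cdots + a_n^{\gamma} = 1, \qquad 1/\beta + 1/\gamma = 1. \]
Then $a^{-\gamma} \ge n$, and $\gamma < 2$ if and only if $\sum_i a_i^2 < 1$.
If $S_n = CM_n$ in distribution, then $C > 1$ because $S_n > M_n$.
Hence this is the case $a_i = 1/C$ of \eqref{eq:E}, and $\beta$ agrees with the exponent in Theorem \ref{thm:tail}.
All our assumptions are invariant under rescaling of $X$.
Three auxiliary lemmas are postponed to the end.

\begin{Lem}\label{lem:basic}
Assume \eqref{eq:E}.\\
(i) $\sum_i a_i > 1$, and $X$ is unbounded.\\
(ii) $\varphi$ is entire, and $\log \varphi(s) \asymp s^{\gamma}$ as $s \to +\infty$. Moreover, $I(x) \ge x^{\beta}/K$ for large $x$.\\
(iii) If $F$ is not flat, then it is not slowly varying at $0$.\\
(iv) If $a_1 \cdots a_n > n^{-n}$, then $F$ is not flat. This applies whenever the weights are equal.
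\end{Lem}

\begin{proof}
(i) If $\sum_i a_i \le 1$, then $\sum_i a_i X_i \le M_n$.
By \eqref{eq:E}, equality holds almost surely, and $X$ is degenerate.
The essential supremum $x^*$ of $X$ satisfies $x^* = x^* \sum_i a_i$, so it is infinite.

(ii) For $p, R > 0$, let $w_R(x) \coloneqq \min\{x/R, R/x\}^p$ and $W(x) \coloneqq \int_0^x w_R(y)\, dy/y$.
The function $W$ is bounded and increasing, so $E[W(M_n/b)] \le E[W(S_n)]$ by \eqref{eq:E}.
Furthermore,
\begin{align*}
W(M_n/b) - W(M_n) &\ge b^p \log(1/b)\, w_R(M_n), \\
W(S_n) - W(M_n) &\le n^p w_R(M_n) (S_n - M_n)/M_n.
\end{align*}
Let $\eta(x) \coloneqq E[X/x \mid X \le x] \in [0,1]$.
Considering the events $\{X_i = M_n\}$, we obtain
\begin{equation}\label{eq:test}
E\left[ w_R(X) F(X)^{n-1} (1 - K_p\, \eta(X)) \right] \le 0,
\end{equation}
with $K_p$ independent of $R$.
Choose $x_0$ such that $K_p \eta \le 1/2$ on $(x_0,\infty)$.
Then $E[R^p w_R(X) F(X)^{n-1}; X > x_0] \le 2K_p x_0^p$.
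Letting $R \to \infty$ gives $E[X^p] < \infty$.

Let $u_k \coloneqq E[X^k]/k!$.
Since $b^{-k} E[X^k] \le E[S_n^k]$, the number $(b^{-k} - n) u_k$ is at most the sum of the products $u_{k_1} \cdots u_{k_n}$ with $\sum_i k_i = k$ and all $k_i < k$.
There are at most $(k+1)^n$ of them, and $(k+1)^n \le b^{-k} - n$ for large $k$.
By induction, $u_k \le K^k$, so $\varphi$ is finite near $0$.
Let $\chi(s) \coloneqq E[\exp(sM_n)] = \prod_i \varphi(a_i s)$.
For $s \ge 0$ we have $\varphi(s) \le \chi(s) \le \varphi(bs)^n$.
Hence $\varphi$ is finite everywhere.

Each non-maximal observation is the minimum of a pair, and $2\min\{X_1,X_2\} \le X_1+X_2$.
Therefore $0 \le n\varphi(s) - \chi(s) \le \binom{n}{2} \varphi(s/2)^2$ for $s \ge 0$.
Put
\[ c \coloneqq n^{1/(n-1)}, \qquad \Lambda(s) \coloneqq \log (\varphi(s)/c). \]
Since $\sum_i \Lambda(a_i s) - \Lambda(s) = \log (\chi(s)/(n\varphi(s)))$ and $\chi \ge \varphi$, we have
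\begin{equation}\label{eq:Lambda}
-K \frac{\varphi(s/2)^2}{\varphi(s)} \le \sum_{i=1}^n \Lambda(a_i s) - \Lambda(s) \le 0, \quad s \ge 0.
\end{equation}
Lemma \ref{lem:diff} (i) below applies to $\log \varphi$, and Lemma \ref{lem:diff} (ii) applies to $\Lambda$.
Thus $\log \varphi(s) \asymp s^{\gamma}$.
The bound for $I$ follows from the exponential Chebyshev inequality.

(iii) Here $F > 0$ on $(0,\infty)$.
Suppose that $F$ is slowly varying at $0$.
Since $\eta(x) \le \epsilon + 1 - F(\epsilon x)/F(x)$ for every $\epsilon \in (0,1)$, we have $\eta(x) \to 0$ as $x \to +0$.
Take $p=1$ in \eqref{eq:test}, divide by $R$ and let $R \to 0$.
As above, we find that $E[X^{-1} F(X)^{n-1}] < \infty$.
Hence $E[1/M_n] < \infty$ and $F(x)^n = O(x)$, which contradicts slow variation.

(iv) Suppose that $F$ is flat, and let $A \coloneqq \sup_{x>0} F(x)/x^p \in (0,\infty)$.
We use the Dirichlet integral
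\begin{equation}\label{eq:Dirichlet}
\int_{y_i > 0,\ \sum_i a_i y_i \le x} \prod_{i=1}^n d(y_i^{p_i}) = \frac{\prod_i a_i^{-p_i} \Gamma(p_i+1)}{\Gamma(\sum_i p_i + 1)}\, x^{\sum_i p_i}.
\end{equation}
The distribution function of a convolution is monotone in that of each factor.
Hence $A^n \le A^n (a_1 \cdots a_n)^{-p} \Gamma(p+1)^n/\Gamma(np+1)$.
Letting $p \to \infty$ gives $a_1 \cdots a_n \le n^{-n}$.
The last assertion follows from (i).
\end{proof}

\subsection*{The behavior at zero}

In this subsection we assume that \eqref{eq:E} and (Z) hold and that $F$ is not flat.
Let $f \coloneqq F'$ near $0$, and let $\alpha$ be the limit in (Z).
If $\alpha = \infty$, then $F$ is flat, and if $\alpha = 0$, then $F$ is slowly varying.
Hence $0 < \alpha < \infty$.
Put
\[ r(x) \coloneqq \frac{x f(x)}{\alpha F(x)} - 1 \]
for small $x$, and $r(x) \coloneqq 0$ otherwise.
We choose the cutoff so that $|r| \le 1/4$.

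Let $(D_1,\dots,D_n)$ have the Dirichlet distribution with parameters $(\alpha,\dots,\alpha)$, and let $Y_i \coloneqq D_i/a_i$ and $C \coloneqq (a_1 \cdots a_n)^{-1/n}$.
We equate the densities of the two sides of \eqref{eq:E}, and use $F(y)/F(x) = (y/x)^{\alpha} \exp(\alpha \int_x^y r(t)\,dt/t)$.
For small $x$, this gives
\begin{equation}\label{eq:r}
1 + r(x) = \left(\frac{C}{C_{\alpha,n}}\right)^{n\alpha} E\left[ \prod_{i=1}^n (1 + r(xY_i)) \exp\left( \alpha \int_x^{xY_i} r(t) \frac{dt}{t} \right) \right].
\end{equation}
The integrand is at most $K \prod_i D_i^{-\alpha/4}$.
Letting $x \to +0$, we obtain $C = C_{\alpha,n}$, as in \cite[Lemma 2.1]{Ok}.

The linearization of \eqref{eq:r} at $r=0$ is
\[ \mathcal{L}u(x) \coloneqq u(x) - \sum_{i=1}^n E\left[ u(xY_i) + \alpha \int_x^{xY_i} u(t) \frac{dt}{t} \right]. \]
Write $u^*(x) \coloneqq \sup_{0 < y \le x} |u(y)|$.
Suppose that $r_1$ and $r_2$ are bounded by $1/4$ and satisfy \eqref{eq:r} near $0$; the zero function is allowed.
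The mean value theorem, with the integrable majorant $K(1 + \sum_i |\log D_i|)^2 \prod_i D_i^{-\alpha/4}$, shows that for small $x$,
\begin{equation}\label{eq:nonlin}
|\mathcal{L}(r_1 - r_2)(x)| \le K \left(r_1^*(x/a) + r_2^*(x/a)\right) (r_1 - r_2)^*(x/a).
\end{equation}

We can write $\mathcal{L}u(x) = u(x) - \int_0^{1/a} u(xy) \ell(y)\, dy$, where $y^p \ell(y)$ is integrable for every $p > -\alpha$.
For $\re k > -\alpha$, a computation gives $\mathcal{L}x^k = \Delta(k) x^k$, where
\begin{gather*}
\Delta(k) \coloneqq \frac{k+n\alpha}{k}(1 - m(k)), \qquad m \coloneqq m_1 + \cdots + m_n, \\
m_i(k) \coloneqq \frac{a_i^{-k}}{n}\, \frac{\Gamma(\alpha+k+1)\Gamma(n\alpha+1)}{\Gamma(\alpha+1)\Gamma(n\alpha+k+1)}.
\end{gather*}
By the Riemann--Lebesgue lemma, $\Delta$ has finitely many zeros in each strip $0 \le \re k \le q$.

\begin{Lem}\label{lem:kappa}
$\Delta$ has exactly one positive zero $\kappa$.
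It is simple, and it is the only zero with $0 \le \re k \le \kappa$.
Moreover, $m(k) > 1$ for $k > \kappa$.
\end{Lem}

\begin{proof}
We have $m(k) = E[Z^k]$, where $Z$ is a beta variable with parameters $(\alpha+1, (n-1)\alpha)$ divided by an independent, uniformly chosen weight.
Hence $m$ is strictly convex on $[0,\infty)$, $m(0) = 1$, $m(k) \to \infty$, and $|m(k)| < m(\re k)$ for non-real $k$.
Let $h(x) \coloneqq x^{-1}\log \Gamma(x+1)$.
By \cite[Lemma 2.2 (ii)]{Ok}, $h(\exp(x))$ is strictly convex, that is, $xh'(x)$ is strictly increasing.
Since $\log C = h(n\alpha) - h(\alpha)$, we find that $m'(0) = \alpha h'(\alpha) - n\alpha h'(n\alpha) < 0$.
In particular, $\Delta(0) \ne 0$, and all the assertions follow.
\end{proof}

For $q \ge 0$, let $B_q$ be the space of Borel functions $u$ on $(0,\infty)$ with finite norm $\sup_x x^{-q}|u(x)|$.
We use two classical facts about convolution equations, written in the variable $\log x$.
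\begin{itemize}
\item[(W)] If $\Delta$ has no zero on $\re k = q$, then $\mathcal{L}$ has a bounded inverse on $B_q$. This is Wiener's lemma \cite[Chapter 2]{GLS}.
\item[(T)] If $u \in B_0 + B_q$ and $\mathcal{L}u = 0$, then $u$ is a linear combination of the functions $x^k (\log x)^j$, where $k$ is a zero of $\Delta$ with $0 \le \re k \le q$ and $j$ is less than its multiplicity \cite[Section 11.2]{T2}.
\end{itemize}
Let $u$ be bounded, let $\mathcal{L}u(x) = O(x^q)$ as $x \to +0$, and suppose that $\Delta$ has no zero on $\re k = q$.
Then $\mathcal{L}u \in B_q$, and (W) and (T) give
\begin{equation}\label{eq:modes}
u(x) = \Pi(x) + O(x^q), \quad x \to +0,
\end{equation}
where $\Pi$ is a linear combination as in (T).

\begin{Lem}\label{lem:first}
There are $A \in \mathbb{R}$ and $\epsilon > 0$ such that $r(x) = Ax^{\kappa} + O(x^{\kappa+\epsilon})$ as $x \to +0$.
\end{Lem}

\begin{proof}
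For small $y$, split $\mathcal{L}r$ into its restrictions to $(0,y]$ and $(y,\infty)$.
By \eqref{eq:nonlin}, the first has norm at most $K r^*(y/a)^2$ in $B_0$.
The second has norm at most $Ky^{-\kappa/2}$ in $B_{\kappa/2}$.
Invert $\mathcal{L}$ on these two spaces.
By (T) and Lemma \ref{lem:kappa}, the two preimages add up to $r$.
Taking $y = a\sqrt{x}$, we obtain, for a fixed $K$ and all small $x$,
\[ r^*(x) \le K r^*(\sqrt{x})^2 + K x^{\kappa/4}. \]
Choose a small $x_0$ such that $r^*(x_0)$ and $Kx_0^{\kappa/8}$ are at most $1/(4K)$.
Choose $p = (2\kappa/3)2^{-l} \le \kappa/8$, with $l$ an integer, such that $x_0^{2p} \ge 1/2$.
The bound $r^*(x) \le x^p/(2K)$ holds on $[x_0^2, x_0]$, and it passes from $\sqrt{x}$ to $x$.
Hence $r = O(x^p)$.

By \eqref{eq:nonlin} and \eqref{eq:modes}, we can double $p$ as long as $2p < \kappa$.
Thus $r = O(x^{2\kappa/3})$ and $\mathcal{L}r = O(x^{4\kappa/3})$.
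Now apply \eqref{eq:modes} with $q$ slightly larger than $\kappa$.
\end{proof}

After rescaling $X$, Lemma \ref{lem:first} gives $F(x) = x^{\alpha}(1 + d_1 x^{\kappa} + O(x^{\kappa+\epsilon}))$ for some real $d_1$.
We next construct a series solution with the same two leading terms.

\begin{Lem}\label{lem:series}
For every real $d_1$, there is a unique formal series $F_0(x) = \sum_{j \ge 0} d_j x^{\alpha + j\kappa}$ with $d_0 = 1$ and this value of $d_1$ such that
\begin{equation}\label{eq:F0}
F_0(x)^n = \int_{y_i > 0,\ \sum_i a_i y_i \le x} \prod_{i=1}^n dF_0(y_i).
\end{equation}
It converges everywhere and satisfies \eqref{eq:F0} for all $x > 0$.
For every $\rho > \gamma$, we have $|F_0(z)| \le K \exp(|z|^{\rho})$ on $\re z \ge 0$.
\end{Lem}

\begin{proof}
For $\mathbf{j} = (j_1,\dots,j_n)$ with $\sum_i j_i = J$, put
\[ w_{\mathbf j} \coloneqq \frac{\Gamma(n\alpha+1)}{\Gamma(n\alpha + J\kappa+1)} \prod_{i=1}^n a_i^{-j_i \kappa} \frac{\Gamma(\alpha + j_i\kappa+1)}{\Gamma(\alpha+1)}. \]
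By \eqref{eq:Dirichlet} and $C = C_{\alpha,n}$, the formal identity \eqref{eq:F0} is equivalent to
\[ n(m(J\kappa) - 1)\, d_J = \sum_{\mathbf j} (1 - w_{\mathbf j})\, d_{j_1} \cdots d_{j_n}, \quad J \ge 1, \]
where the sum is over those $\mathbf{j}$ with all $j_i < J$.
For $J=1$ both sides vanish.
For $J \ge 2$ the equation determines $d_J$.

Fix $0 < \lambda < \kappa/\gamma$, and let $u_j \coloneqq |d_j| (j!)^{\lambda}$.
Writing $\binom{J}{\mathbf j}$ for the multinomial coefficient, we have for $J \ge 2$
\[ u_J \le K \sum_{\mathbf j} \frac{1 + w_{\mathbf j}}{m(J\kappa)} \binom{J}{\mathbf j}^{\lambda} u_{j_1} \cdots u_{j_n}. \]
We claim that the sum of the coefficients on the right tends to $0$ as $J \to \infty$.

We have $m(J\kappa) \asymp a^{-J\kappa} J^{-(n-1)\alpha}$ and $\binom{J}{\mathbf j} \le n^J \le a^{-J\gamma}$.
Hence the part without $w_{\mathbf j}$ tends to $0$ exponentially fast.
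For the other part, let $l \coloneqq J - \max_i j_i$, so that $1 \le l \le (1-1/n)J$.
By Stirling's formula, $\Gamma(\alpha + j\kappa + 1) \asymp \kappa^{j\kappa} (j!)^{\kappa} (j+1)^{\alpha + (1-\kappa)/2}$.
Therefore
\[ \frac{w_{\mathbf j}}{m(J\kappa)} \le K \frac{\prod_i \Gamma(\alpha + j_i\kappa+1)}{\Gamma(\alpha + J\kappa+1)} \le K (l+1)^K \binom{J}{\mathbf j}^{-\kappa}. \]
At most $n(l+1)^n$ indices $\mathbf j$ have a given $l$, and $\binom{J}{\mathbf j} \ge \binom{J}{l} \ge (J/l)^l$.
Thus this part is at most
\[ K \sum_{1 \le l \le (1-1/n)J} (l+1)^K (l/J)^{(\kappa-\lambda)l}, \]
which tends to $0$ by dominated convergence.

The claim gives $u_J \le K^J$ by induction.
Hence $|F_0(z)| \le K\exp(K|z|^{\kappa/\lambda})$, and $\kappa/\lambda$ is arbitrarily close to $\gamma$.
Absolute convergence justifies termwise integration in \eqref{eq:F0}.
\end{proof}

The following lemma turns agreement to all orders into equality.

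\begin{Lem}\label{lem:flat}
If $V \coloneqq F - F_0$ is flat, then $F = F_0$ on $(0,\infty)$.
\end{Lem}

\begin{proof}
Let $\mu_i$ and $\mu_i^0$ be the measures with distribution functions $F(\cdot/a_i)$ and $F_0(\cdot/a_i)$; the latter may be signed.
Subtracting \eqref{eq:F0} from \eqref{eq:E}, we obtain
\begin{equation}\label{eq:tele}
F^n - F_0^n = \sum_{i=1}^n \nu_i * V(\cdot/a_i), \qquad \nu_i \coloneqq \mu_1 * \cdots * \mu_{i-1} * \mu^0_{i+1} * \cdots * \mu^0_n.
\end{equation}

\emph{Step 1: a linear inequality.}
Let $f_{\alpha}(x) \coloneqq \alpha x^{\alpha-1}$.
By the beta integral, applied term by term, $F_0' = f_{\alpha} + f_{\alpha} * g_0$ with $g_0(x) = O(x^{\kappa-1})$.
By (Z) and Landau's interpolation inequality on the intervals $[x/2,x]$, every derivative of $V$ is flat.
Fix an integer $l > \alpha$.
Then $V'$ is the $l$-fold integral of $V^{(l+1)}$, so it is the convolution of $f_{\alpha}$ with a flat function.
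Hence also $f = f_{\alpha} + f_{\alpha} * g$ on some interval $(0,\delta]$, with $g(x) = O(x^{\kappa-1})$.

It follows that, on $(0,a\delta]$, $\nu_i$ has the density $E_i + g_i * E_i$.
Here $g_i(x) = O(x^{\kappa-1})$, and $E_i$ is the convolution of the functions $a_j^{-1} f_{\alpha}(\cdot/a_j)$, $j \ne i$.
Define
\[ \mathcal{M}_i u(x) \coloneqq \frac{(E_i * u(\cdot/a_i))(x)}{n x^{(n-1)\alpha}}, \qquad \mathcal{M} \coloneqq \sum_{i=1}^n \mathcal{M}_i. \]
Each $\mathcal{M}_i$ is a multiplicative convolution with an integrable kernel, and $\mathcal{M}_i x^{\alpha+k} = m_i(k) x^{\alpha+k}$.
In Steps 1 and 2 we redefine $V$ to be $0$ on $(\delta,\infty)$.
Since $F^n - F_0^n = nx^{(n-1)\alpha}(1 + O(x^{\kappa}))V$ near $0$, \eqref{eq:tele} gives, for $x \le a\delta$,
\begin{equation}\label{eq:lin}
|V(x) - \mathcal{M}V(x)| \le Kx^{\kappa} \left( |V(x)| + \sum_{i=1}^n \int_0^1 (1-t)^{\kappa-1} |\mathcal{M}_i V(xt)|\, dt \right).
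\end{equation}

\emph{Step 2: $V$ vanishes near $0$.}
Let $\|u\|_p^2 \coloneqq \int_0^{\infty} |u(x)|^2 x^{-2(\alpha+p)}\, dx/x$.
The Mellin transform $\widetilde V(k) \coloneqq \int_0^{\infty} V(x) x^{-\alpha-k-1}\, dx$ is entire, and the transform of $\mathcal{M}_i V$ is $m_i \widetilde V$ for $\re k > 0$.
Assume without loss of generality that $a_1 = a$, so that $|m_i| \le |m_1|$ for $\re k > 0$.
Put
\[ N(p)^2 \coloneqq \int_{\re k = p} (1 + |m_1(k)|)^2 |\widetilde V(k)|^2\, |dk|, \quad p \ge 1. \]
By Plancherel's theorem, $N$ is locally bounded and dominates $\|V\|_p$ and $\|\mathcal{M}_i V\|_p$.
We apply Minkowski's inequality to \eqref{eq:lin}, and use the boundedness of $V - \mathcal{M}V$ for $x > a\delta$.
This gives
\begin{equation}\label{eq:upper}
\|V - \mathcal{M}V\|_p \le K N(p-\kappa) + K(a\delta)^{-p}, \quad p \ge \kappa+1,
\end{equation}
with $K$ independent of $p$.

Let $U$ be the disc $|\zeta| < \kappa/2$.
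We claim that there is $K$ such that, whenever $\re k$ is large enough and $u$ is holomorphic on $U$,
\begin{equation}\label{eq:division}
(1 + |m_1(k)|)^2 |u(0)|^2 \le K \int_U |(1 - m(k+\zeta)) u(\zeta)|^2,
\end{equation}
where we integrate with respect to area.
Otherwise there are $k_l$ and $u_l$ with $\re k_l \to \infty$, $u_l(0) = 1$ and $G_l u_l \to 0$ in $L^2(U)$, where
\[ G_l(\zeta) \coloneqq \frac{1 - m(k_l+\zeta)}{1 + |m_1(k_l)|}. \]
By Stirling's formula, $m(k_l + \zeta)/m_1(k_l) \to j a^{-\zeta}$ uniformly on $U$, where $j$ is the number of weights equal to $a$.
Along a subsequence, $G_l$ therefore converges uniformly to $A - Bja^{-\zeta}$ with $|A| + |B| = 1$.
Choose a circle in $U$, centered at $0$, on which this limit has no zero.
The holomorphic functions $G_l u_l$ tend to $0$ uniformly on this circle, and hence so do the $u_l$.
This contradicts the maximum principle and proves \eqref{eq:division}.

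Apply \eqref{eq:division} to $u = \widetilde V(k + \cdot)$ and integrate over $\re k = p$.
By Plancherel's theorem and \eqref{eq:upper}, for all large $p$,
\[ N(p) \le K \sup_{|q-p| \le \kappa/2} \|V - \mathcal{M}V\|_q \le K \sup_{p - 3\kappa/2 \le q \le p - \kappa/2} N(q) + K(a\delta)^{-p}. \]
By induction, $N(p) \le R^p$ for some $R$ and all $p \ge 1$.
Hence $\|V\|_p \le R^p$, and $V = 0$ on $(0,1/R)$.

\emph{Step 3: $V$ vanishes everywhere.}
We return to $V = F - F_0$.
Suppose that the largest interval $(0,x_0)$ on which $V$ vanishes is bounded.
For small $\epsilon > 0$, consider \eqref{eq:tele} on $(0, ax_0 + \epsilon)$.
The left side is zero, and so are the terms with $a_i > a$.
In the remaining terms only the restriction of $\nu_i$ to $[0,\epsilon)$ matters.
These restrictions coincide and have a positive density near $0$.
Titchmarsh's convolution theorem \cite[Chapter XI]{T2} states that if $u * v = 0$ on $(0,\epsilon)$ and $0$ is in the support of $u$, then $v=0$ almost everywhere on $(0,\epsilon)$.
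Since $V$ is right-continuous, it vanishes on $(0, x_0 + \epsilon/a)$.
This is a contradiction.
\end{proof}

\begin{Prop}\label{prop:dichotomy}
Either $F = F_0$ on $(0,\infty)$, or \eqref{eq:osc} holds.
\end{Prop}

\begin{proof}
Let $r_0 \coloneqq xF_0'/(\alpha F_0) - 1$ near $0$, cut off in the same way as $r$.
It satisfies \eqref{eq:r}.
Put $u \coloneqq r - r_0$.
Then $u = O(x^{\kappa+\epsilon})$ for some $\epsilon > 0$, and near $0$,
\begin{equation}\label{eq:ratio}
F(x) = F_0(x) \exp\left( \alpha \int_0^x u(t) \frac{dt}{t} \right).
\end{equation}
If $u$ is flat, then Lemma \ref{lem:flat} applies.

Otherwise $p \coloneqq \sup\{q : u = O(x^q)\}$ lies in $(\kappa,\infty)$.
By \eqref{eq:nonlin}, $\mathcal{L}u = O(x^{p+\kappa/2})$.
Apply \eqref{eq:modes} with $q > p$ so close to $p$ that no zero of $\Delta$ has its real part in $(p,q]$.
By the definition of $p$, the function $\Pi$ is non-zero and all its exponents have real part $p$.
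By Lemma \ref{lem:kappa}, none of them is real.
Substituting in \eqref{eq:ratio} and retaining the highest power of $\log x$, we obtain \eqref{eq:osc} with $\sigma = \alpha + p$ and with $Q$ a partial sum of $F_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
We have $\gamma < 2 < \beta$.
Suppose that $F = F_0$, and let $\Phi(z) \coloneqq 1 - F_0(\sqrt{z})$ on the closed upper half-plane.
By Lemma \ref{lem:series} with $\rho = 2$, $|\Phi(z)| \le K\exp(|z|)$.
By Lemma \ref{lem:basic} (ii), $\Phi(t) = O(\exp(-2t))$ as $t \to +\infty$.
Lemma \ref{lem:Carlson} below gives $\Phi \equiv 0$, whereas $\Phi(0) = 1$.
Hence the second alternative of Proposition \ref{prop:dichotomy} holds.
\end{proof}

\subsection*{The behavior at infinity}

In this subsection we assume \eqref{eq:E}, but nothing about $F$ near $0$.
Put
\[ \xi \coloneqq a^{-\gamma}(1 - 2^{1-\gamma}). \]

\begin{Prop}\label{prop:rigid}
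If $\xi > 1$, then there is no $A > 0$ such that $\Lambda(s) - As^{\gamma} = O(s^{-N})$ as $s \to +\infty$ for every $N$.
\end{Prop}

\begin{proof}
Suppose that there is such an $A$.
By rescaling, we may take $A = 1$.
Let $v(s) \coloneqq \Lambda(s) - s^{\gamma}$ and $\omega(s) \coloneqq \sup_{t \ge s} |v(t)|$.
By \eqref{eq:Lambda} at the point $s/a$,
\[ \sum_{i=1}^n v(a_i s/a) - v(s/a) = O(\exp(-\xi s^{\gamma})). \]
The terms with $a_i = a$ equal $v(s)$.
All the other arguments are at least $\theta s$ for some fixed $\theta > 1$.
Hence $\omega(s) \le n\omega(\theta s) + K\exp(-\xi s^{\gamma})$ for large $s$.
We iterate this inequality.
Since $n^j \omega(\theta^j s) \to 0$, we obtain $\omega(s) = O(\exp(-\xi s^{\gamma}))$.

On the closed upper half-plane, let
\[ \Phi(z) \coloneqq \varphi(z^{1/\gamma}) - c\exp(z). \]
We have just shown that $\Phi(t) = O(\exp(-(\xi-1)t))$ as $t \to +\infty$.
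For complex $s$, we have $|\varphi(s)| \le \varphi(\re s) \le K\exp(\max\{\re s, 0\}^{\gamma})$.
Hence $|\Phi(z)| \le K\exp(|z|)$, and
\[ \Phi(-t) = O(\exp(Bt)), \qquad B \coloneqq \max\{\cos(\pi/\gamma), 0\}^{\gamma}. \]

We check that $B < \xi - 1$.
If $\gamma \le 2$, then $B=0$.
If $\gamma > 2$, then $B \le 1 - \sin^2(\pi/\gamma)$ and $\xi - 1 \ge 1 - 2^{2-\gamma}$, because $a^{-\gamma} \ge 2$.
It therefore suffices to show that $\sin(\pi y/2) > 2^{1-1/y}$ for $y = 2/\gamma \in (0,1)$.
For $y \le 1/2$, we have $\sin(\pi y/2) > y \ge 2^{1-1/y}$.
For $1/2 \le y < 1$, the concavity of $\log \sin$ gives $\sin(\pi y/2) \ge 2^{y-1} > 2^{1-1/y}$.

By Lemma \ref{lem:Carlson}, $\Phi \equiv 0$.
This is impossible, since $\Phi(0) = 1 - c \ne 0$.
\end{proof}

Recall that
\begin{equation}\label{eq:Laplace}
\varphi(s) = 1 + s\int_0^{\infty} \exp(sy - I(y))\, dy.
\end{equation}
If $I(x)/x^{\beta}$ has a limit $L \in [0,\infty]$, then Laplace's method gives $s^{-\gamma}\log\varphi(s) \to A \coloneqq \sup_{y \ge 0} (y - Ly^{\beta})$, where $A = 0$ for $L = \infty$.
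By Lemma \ref{lem:basic} (ii), $L$ and $A$ are then positive and finite.
In this case \eqref{eq:Lambda} shows that $v(s) \coloneqq \Lambda(s) - As^{\gamma}$ satisfies
\begin{equation}\label{eq:v}
v(s) = o(s^{\gamma}), \qquad \sum_{i=1}^n v(a_i s) - v(s) = O(\exp(-s)), \quad s \to +\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Lemma \ref{lem:basic} (i) gives $C < n$.
Let $\theta \coloneqq n/C$, so that $\theta^{\beta} = n = C^{\gamma}$.
For $x_1,\dots,x_n > 0$ with arithmetic mean $\bar x$,
\[ nP(X > \theta \bar x) \ge P(M_n > \theta \bar x) = P(S_n > n \bar x) \ge \prod_{i=1}^n P(X > x_i). \]
Equivalently, $I(\theta \bar x) + \log c \le \sum_i (I(x_i) + \log c)$.
Hence $n^{-k}(I(\theta^k x) + \log c)$ decreases, as $k \to \infty$, to a non-decreasing function $J(x)$.
It satisfies $J(\theta x) = nJ(x)$ and $nJ(\bar x) \le \sum_i J(x_i)$.
In particular,
\[ nJ(x+t) \le J(x + (2n-1)t) + (n-1)J(x-t). \]
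Letting $t \to +0$ shows that $J$ is continuous.
The convergence is therefore uniform on $[1,\theta]$, and $I(x) = J(x) + o(x^{\beta})$.
The function $\Theta$ defined by $J(x) = x^{\beta}\Theta(\log x)$ is continuous and has period $\log\theta$.
It is positive by Lemma \ref{lem:basic} (ii).

If $I$ is regularly varying, then $J$ is a multiple of a power, and $\Theta$ is constant.
Suppose that $\Theta$ is constant.
By \eqref{eq:v}, $v(s) = v(Cs)/n + O(\exp(-s))$ and $n^{-k}v(C^k s) \to 0$.
Iteration gives $v(s) = O(\exp(-s))$.
By Proposition \ref{prop:rigid}, $\xi = n(1 - 2^{-1/(\beta-1)}) \le 1$.
This is the negation of \eqref{eq:range}.
\end{proof}

For unequal weights, the leading term of $I$ is not enough for this iteration, and we use tameness instead.

\begin{Lem}\label{lem:tame}
If $F$ is tame at $\infty$, then $\xi \le 1$.
\end{Lem}

\begin{proof}
The germ of $I$ lies in a Hardy field $\mathcal{H}$ as in Lemma \ref{lem:Hardy} below.
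Hence $I(x)/x^{\beta}$ has a limit, which is positive and finite, and \eqref{eq:v} holds.
By the same lemma, $I' \asymp x^{\beta-1}$, $I'' \asymp x^{\beta-2}$ and $I^{(j)} = O(x^{\beta-j})$ for every $j$.

In \eqref{eq:Laplace}, take $s = I'(x)$ and substitute $y = x + t/\sqrt{I''(x)}$.
For every $l$, uniformly for $|t| \le x^{\beta/8}$,
\[ sy - I(y) = sx - I(x) - \frac{t^2}{2} - \sum_{j=3}^{l-1} \lambda_j \frac{t^j}{j!} + O\left(x^{-\beta(l-2)/2}|t|^l\right), \]
where $\lambda_j \coloneqq I^{(j)}(x) I''(x)^{-j/2} = O(x^{-\beta(j-2)/2})$.
The other values of $t$ make a relative contribution smaller than every power of $x$.
Indeed, $I'' \asymp x^{\beta-2}$ on $[x/2,2x]$, $I$ is eventually convex, and a bounded range of $y$ contributes only $\exp(O(s))$.
Expanding the exponential and integrating, we obtain for every $N$
\[ \varphi(s) = s\exp(sx - I(x)) \sqrt{2\pi/I''(x)} \left( P_N + O(x^{-N}) \right), \]
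where $P_N$ is a polynomial in finitely many $\lambda_j$ with constant term $1$.
Taking logarithms gives $v(I'(x)) = u_N(x) + O(x^{-N})$ with $u_N \in \mathcal{H}$.

Suppose that $x^N u_N$ is unbounded for some $N$.
Then it tends to $+\infty$ or to $-\infty$.
Hence one of the functions $u = \pm v$ satisfies $u(s) \ge s^{-K}$ for large $s$.
By \eqref{eq:v}, $u(s) \ge (1 - 1/s)\sum_i u(a_i s)$ for large $s$.
Lemma \ref{lem:diff} (ii) now contradicts $v(s) = o(s^{\gamma})$.
Therefore $v(s) = O(s^{-N})$ for every $N$, and Proposition \ref{prop:rigid} gives $\xi \le 1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:weights}]
Sufficiency is \eqref{eq:AV}.
Conversely, assume \eqref{eq:E}, with equal weights in the case of Theorem \ref{thm:main}.
Then $F$ is not flat, by assumption or by Lemma \ref{lem:basic} (iv).
Condition (a) implies (Z); in the tame case this follows from Lemma \ref{lem:Hardy}.

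Condition (a) also excludes \eqref{eq:osc}.
Indeed, $T$ is almost periodic with mean zero, so \eqref{eq:osc} implies that $(F - Q)/x^{\sigma}$ has no limit in $[-\infty,\infty]$ as $x \to +0$.
Such a limit exists if $F$ is tame at $0$, and also if $F$ has an asymptotic expansion in real powers.
By Theorem \ref{thm:zero}, we conclude that $\gamma \ge 2$.

On the other hand, $\xi \le 1$.
This follows from Lemma \ref{lem:tame} if $F$ is tame at $\infty$, and from Theorem \ref{thm:tail} if the weights are equal and $I$ is regularly varying.
Since $a^{-\gamma} \ge n \ge 2$ and $1 - 2^{1-\gamma} \ge 1/2$, all these inequalities are equalities.
Thus $n = 2$, $\gamma = 2$ and $a_1 = a_2 = 1/\sqrt{2}$.

It remains to identify $F$.
By Proposition \ref{prop:dichotomy}, $F = F_0$ after rescaling.
Since $xh'(x)$ is strictly increasing, so is $\alpha \mapsto C_{\alpha,2}$.
Hence $C_{\alpha,2} = \sqrt{2}$ gives $\alpha = 1$.
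Then $m(k) = 2^{1+k/2}/(k+2)$ and $\kappa = 2$.
By \eqref{eq:AV} and homogeneity, the function $\int_0^x \exp(3d_1 y^2)\, dy = x + d_1x^3 + \cdots$ satisfies \eqref{eq:F0} for $d_1 < 0$.
The equations for its coefficients are polynomial in $d_1$, so it does so for every real $d_1$.
By Lemma \ref{lem:series}, it equals $F_0$.
Since $F$ is bounded, $d_1 < 0$, and $X$ is half-normal.
\end{proof}

\subsection*{Auxiliary lemmas}

\begin{Lem}\label{lem:diff}
Let $a_1,\dots,a_n \in (0,1)$ and $\sum_i a_i^{\gamma} = 1$, and let $u$ be continuous on $(0,\infty)$.\\
(i) If $u(s) \le \sum_i u(a_i s)$ for large $s$, then $\limsup_{s \to \infty} u(s)/s^{\gamma} < \infty$.\\
(ii) If $u(s) > 0$ and $u(s) \ge (1 - 1/s)\sum_i u(a_i s)$ for large $s$, then $\liminf_{s \to \infty} u(s)/s^{\gamma} > 0$.
\end{Lem}

\begin{proof}
The quotient $s^{-\gamma}\sum_i u(a_i s)$ is a weighted average of values of $u(t)/t^{\gamma}$ with $as \le t \le bs$.
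Fix a large $s_0$, and consider the intervals $[as_0, b^{-k}s_0]$.
In (i), the maximum of $u(t)/t^{\gamma}$ over these intervals does not increase with $k$.
In (ii), the minimum is at least its value for $k=0$ multiplied by $\prod_{j \ge 0}(1 - b^j/s_0) > 0$.
\end{proof}

\begin{Lem}\label{lem:Carlson}
Let $\Phi$ be continuous on the closed upper half-plane and holomorphic in its interior, with $|\Phi(z)| \le K\exp(K|z|)$.
If $\Phi(t) = O(\exp(-At))$ and $\Phi(-t) = O(\exp(Bt))$ as $t \to +\infty$, where $B < A$, then $\Phi \equiv 0$.
\end{Lem}

\begin{proof}
By Carlson's theorem \cite[Section 5.8]{T1}, a function of exponential type in a half-plane vanishes identically if it decays exponentially in both directions along the boundary.
We apply this to $\Phi(z)\exp((A+B)z/2)$.
\end{proof}

\begin{Lem}\label{lem:Hardy}
Every Hardy field is contained in a Hardy field $\mathcal{H}$ which contains $\mathbb{R}(x)$ and is closed under $\exp$ and under $\log$ of positive germs.
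Every $u \in \mathcal{H}$ has a limit in $[-\infty,\infty]$ and, for each $j$, is eventually of class $C^j$.
If $u = O(x^p)$, then $u' = O(x^{p-1})$.
If $u \sim Lx^p$ with $Lp \ne 0$, then $u' \sim Lpx^{p-1}$.
\end{Lem}

\begin{proof}
For the first two assertions, see \cite{Ro}.
The germ $x^{1-p}u'$ belongs to $\mathcal{H}$, so it has a limit in $[-\infty,\infty]$.
The last two assertions follow by integration.
\end{proof}

\begin{Rem}\label{rem:AV}
Let $n \ge 3$ and $C = (n!)^{1/n}$.
Condition \eqref{eq:range} is equivalent to $\log C \cdot \log\frac{n}{n-1} < \log 2 \cdot \log\frac{n}{C}$.
Since $C < (n+1)/2$, it suffices to check that
\[ \log\frac{n+1}{2} \cdot \log\frac{n}{n-1} \le \log 2 \cdot \log\frac{2n}{n+1}. \]
For $n=3$ this is an equality.
For $n \ge 4$, the left side is at most $\frac{1}{n-1}\log\frac{n+1}{2} \le \frac13\log\frac52 < 0.31$, and the right side is at least $\log 2 \cdot \log\frac85 > 0.32$.
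\end{Rem}

\begin{Rem}
We have not proved that $\Theta$ is non-constant when \eqref{eq:range} fails and $(n,C) \ne (2,\sqrt2)$; in that range our obstruction is at zero.
Nor have we excluded flat tame solutions of \eqref{eq:E} with unequal weights such that $a_1 \cdots a_n \le n^{-n}$ and $\xi \le 1$.
The existence of oscillating solutions is not used or discussed in this paper.
\end{Rem}

\end{document}
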